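\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}
\setlist[enumerate]{itemsep=0mm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\om}{\omega}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{On the Robust Vanishing of Lyapunov Exponents for Nearly Markovian Products of Random Matrices}
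\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d\ge3$, let $Q$ be a positive stochastic matrix on $k\ge2$ symbols, and let $\epsilon>0$. We construct a stationary ergodic process whose conditional probabilities given the entire past are within a factor $1\pm\epsilon$ of those of $Q$, and for which all Lyapunov exponents vanish on a non-empty open set of $k$-tuples in $SL(d,\R)$. The open set depends on $\epsilon$ and lies near a tuple of rotations. We also show that every tuple generating a dense subsemigroup of $SL(d,\R)$, $d\ge3$, has a neighbourhood on which the exponents vanish for a single ergodic process with conditional probabilities bounded away from zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A product of random matrices in $SL(d,\R)$ is expected to grow exponentially. The theorems that say so, beginning with Furstenberg's \cite{Furstenberg}, have two hypotheses. One is an algebraic condition on the matrices, which almost every choice satisfies. The other concerns the process that selects them, which may be i.i.d., a Markov chain \cite{Guivarch,Bougerol}, or the equilibrium state of a H\"older potential \cite{BV,PP}.

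Wang and Steinsaltz \cite{WS} develop the transfer operator method for finite Markov chains, and keep track of where the Markov property enters. They observe that one of their steps needs only that the conditional law of a symbol given the past be bounded away from zero. We call such a process \emph{uniformly non-null}. It is natural to ask whether this much randomness already forces exponential growth, at least after a null set of matrices has been discarded.

For $d=2$ it does, and much less is needed. By Kotani theory \cite{Kotani,AK}, a non-periodic ergodic process on finitely many symbols has a positive exponent for almost every choice of matrices in $SL(2,\R)$. Xu \cite{Xu} treats the symplectic groups, and explains that the method depends on a Hermitian symmetric space, which $SL(d,\R)$ lacks when $d\ge3$. See \cite{Avila,Bessa} for the related question of density of positive exponents.

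In this article we show that for every $d\ge3$ the answer is negative, even for processes that are uniformly close to a prescribed Markov chain. Given a positive stochastic matrix $Q$ on $k\ge2$ symbols and $\epsilon>0$, we construct an ergodic stationary law $\nu$ with
\begin{equation}\label{eq:near}
(1-\epsilon)\,Q_{\om_0j}\;\le\;\nu(\om_1=j\mid\om_0,\om_{-1},\dots)\;\le\;(1+\epsilon)\,Q_{\om_0j}\qquad\nu\text{-a.s.},
\end{equation}
for which all Lyapunov exponents vanish on a non-empty \emph{open} subset of $SL(d,\R)^k$ (Theorem~\ref{thm:markov}). For instance, the matrices may be chosen by a coin whose chance of heads is between $0.499$ and $0.501$ whatever has happened before. The open set lies near a tuple of rotations. Our second result is not perturbative: every tuple that generates a dense subsemigroup of $SL(d,\R)$ has a neighbourhood on which the exponents vanish for one uniformly non-null ergodic process (Theorem~\ref{thm:dense}).

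The closest earlier constructions are those of \cite{GIKN,BBD}, which give measures with zero exponents for open sets of systems. There the measure is built for the given system and changes with it. Here one process has to serve all the tuples at once, and the conditional bounds mean that it can never be sure of producing a prescribed word. Every word occurs with positive frequency, however large its product, and its effect has to be undone by later symbols that are themselves unreliable.

We treat the running product as a holomorphic function of the matrices, and control this function by feedback. The elements of the proof are:
\begin{enumerate}[label=(\alph*)]
\item approximation of holomorphic matrix functions by short words in a finite set of elementary matrices (Proposition~\ref{prop:approx});
\item a hierarchy of controllers, each of which repairs the small errors and the isolated faults of the one below (Proposition~\ref{prop:step});
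\item a threshold theorem, which gives zero exponents as soon as the elementary matrices can be imitated with a fixed accuracy and high enough reliability (Theorem~\ref{thm:threshold});
\item verification of the threshold for a slightly biased Markov chain, by means of twisted transfer operators (Lemma~\ref{lm:steer}).
\end{enumerate}

The idea of a hierarchy that removes isolated faults is due to G\'acs \cite{Gacs}. The evaluation of polynomials by commutators of elementary matrices is that of Ben-Or and Cleve \cite{BC}, and truncation on shrinking polydiscs is borrowed from KAM theory. Element (a) is in Section~\ref{sec:elem}, and (b) and (c) are in Section~\ref{sec:control}. The two main theorems are proved in Sections~\ref{sec:markov} and~\ref{sec:dense}.

The conditional probabilities of our processes are measurable functions of the past. We do not prove that they are continuous, or that the processes are mixing. The open sets lie in the finite-dimensional space of tuples, and we do not estimate their size.

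\section{Notation and Definitions}
\label{sec:notation}
Throughout, $d\ge3$ and $k\ge2$. We write $G=SL(d,\R)$, $K=SO(d)$, $\fg$ for the space of traceless real $d\times d$ matrices, and $\Ad(g)X=gXg^{-1}$. Matrices carry the operator norm. Let $\K=\{1,\dots,k\}$, and let $\sigma$ be the shift on $\Omega=\K^{\mathbb Z}$. For a tuple $M=(M_1,\dots,M_k)$ and a word $u=j_1\dots j_n$ over $\K$ put $M(u)=M_{j_1}\cdots M_{j_n}$. Our results for the opposite order of multiplication follow by transposing the matrices.

\begin{defn}
The \emph{Lyapunov exponent} of $M\in G^k$ with respect to an ergodic $\sigma$-invariant probability measure $\nu$ is
\[
\gamma(M,\nu)=\lim_{n\to\infty}\frac1n\int\log\|M(\om_1\dots\om_n)\|\,\nu(\diff\om).
\]
\end{defn}
This is the largest of the $d$ Oseledets exponents. Their sum is zero, so $\gamma(M,\nu)=0$ means that they all vanish. Simultaneous conjugation of the $M_j$ does not change $\gamma$.

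\begin{defn}
Fix bounds $0\le p^-_{ij}\le p^+_{ij}$ for $i,j\in\K$. A law on $\K$ is \emph{admissible after $i$} if it gives each $j$ a probability in $[p^-_{ij},p^+_{ij}]$. A $\sigma$-invariant probability measure is \emph{admissible} if the conditional law of $\om_1$ given $(\om_t)_{t\le0}$ is almost surely admissible after $\om_0$.

A \emph{procedure} is a rule which, starting from any current symbol, draws new symbols one at a time. Each is drawn from a law that is admissible after the preceding symbol. This law, and the decision to stop, may depend on the symbols seen so far. The number of symbols drawn must be at least one and at most a deterministic constant.
\end{defn}

Fix an integer $D\ge1$, and let $\Delta(r)=\{z\in\mC^D:|z_l|\le r\text{ for all }l\}$. Let $\cG$ be the group of continuous maps $\Delta(2)\to SL(d,\mC)$ that are holomorphic in the interior and have real Taylor coefficients at $0$. For $0<r\le2$ we put
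\[
\|F\|_r=\max_{z\in\Delta(r)}\|F(z)\|,\qquad \dev_r(F)=\max\{\|F-I\|_r,\|F^{-1}-I\|_r\}.
\]
If $f=\sum c_\alpha z^\alpha$ is a scalar or matrix holomorphic function on $\Delta(r)$, then $\|c_\alpha\|\le r^{-|\alpha|}\|f\|_r$ by Cauchy's estimate. For $0<\kappa<1$ it follows that
\begin{equation}\label{eq:tail}
\Bigl\|\sum_{|\alpha|>m}c_\alpha z^\alpha\Bigr\|_{(1-\kappa)r}\le\|f\|_r\,(1-\kappa)^{m/2}\sum_\alpha(1-\kappa)^{|\alpha|/2}\le\|f\|_r\,e^{-\kappa m/2}(2/\kappa)^D .
\end{equation}

For $i\ne j$ let $e_{ij}(f)$ be the matrix that differs from $I$ by the entry $f$ in position $(i,j)$. We shall use the finite symmetric set
\[
S=\{I\}\cup\{e_{ij}(\pm\tfrac12),\ e_{ij}(\pm z_l):\ i\ne j,\ 1\le l\le D\}\subset\cG .
\]
Its elements satisfy $\|s\|_2\le3$ and $\|s\|_1\le2$.

\section{Products of Elementary Matrices}
\label{sec:elem}
The goal of this section is Proposition~\ref{prop:approx}. It inverts an element of $\cG$ approximately by a word in $S$, with control of both the length of the word and the size of its subwords.

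\begin{lemma}\label{lm:gauss}
There is $\eta\in(0,\frac12]$, depending only on $d$, such that every $g\in SL(d,\mC)$ with $\|g-I\|\le\eta$ can be written as
\[
g=e_{i_1j_1}(f_1(g))\cdots e_{i_Nj_N}(f_N(g)).
\]
Here $N$ and the indices depend only on $d$, and the functions $f_1,\dots,f_N$ are holomorphic, real on real matrices, and bounded by $\frac12$.
\end{lemma}
\begin{proof}
Near $I$, Gaussian elimination writes $g$ as a product of a lower unipotent, a diagonal and an upper unipotent matrix, all rational in $g$. The unipotent factors are products of elementary matrices with small entries. The diagonal factor is a product of $d-1$ blocks
\[
\operatorname{diag}(x,x^{-1})=e_{12}(x)e_{21}(-x^{-1})e_{12}(x)\,e_{12}(-1)e_{21}(1)e_{12}(-1)
\]
with $x$ near $1$. Finally replace each $e_{ij}(f)$ by $e_{ij}(f/4)^4$.
\end{proof}

\begin{defn}
An element $F\in\cG$ is \emph{small on $\Delta(r)$} if $\dev_r(F)\le\eta$. A \emph{chain on $\Delta(r)$} of \emph{length} $L$ is a sequence $F_1,\dots,F_L$, each term of which belongs to $S$ or is small on $\Delta(r)$. Its \emph{product} is $F_1\cdots F_L$, and its \emph{height} is
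\[
\max_{a\le b}\ \log\max\{\|F_a\cdots F_b\|_r,\ \|(F_a\cdots F_b)^{-1}\|_r\}.
\]
\end{defn}
A word in $S$ is a chain. Height is subadditive under concatenation, and does not increase when $r$ decreases.

\begin{lemma}\label{lm:perturb}
Let $F_1,\dots,F_L$ be a chain on $\Delta(r)$ of height at most $H$. Suppose that $\dev_r(E_j)\le\tau$ for each $j$, where $L\tau e^{2H}\le\frac12$. Then for $a\le b$,
\[
F_aE_a\cdots F_bE_b=F_a\cdots F_b\,E,\qquad\text{where }\dev_r(E)\le2L\tau e^{2H}\le1 .
\]
\end{lemma}
\begin{proof}
The element $E$ is the product of the conjugates $(F_{j+1}\cdots F_b)^{-1}E_j(F_{j+1}\cdots F_b)$, each of which has $\dev_r\le\tau e^{2H}$. Hence $\dev_r(E)\le\exp(L\tau e^{2H})-1$.
\end{proof}

\begin{prop}\label{prop:approx}
There are constants $C_1$ and $h_0$, depending only on $d$ and $D$, with the following property. Let $1\le r\le2$, let $h\ge h_0$ be an integer, and put $r'=(1-1/h)r$. Let $F$ be the product of a chain on $\Delta(r)$ of length at most $L\le e^h$ and height at most $H\le h$. Then there is a word $s_1\dots s_T$ in $S$, of length $T\le Lh^{C_1}$ and of height at most $H+C_1\log h$ on $\Delta(r')$, such that
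\[
\dev_{r'}(Fs_1\cdots s_T)\le e^{-h}.
\]
\end{prop}
\begin{proof}
Implied constants depend only on $d$ and $D$. We treat in turn monomials, small elements, and chains.

Consider $f=\pm2^{-b}z^\alpha$, where $b\ge0$ is an integer, $q:=b+|\alpha|\ge1$ and $\|f\|_r\le4$. If $q=1$ then $e_{ij}(f)\in S$. Otherwise write $f=f'f''$, where
\[
f'=\pm2^{-\lceil b/2\rceil}z^{\alpha'},\quad f''=2^{-\lfloor b/2\rfloor}z^{\alpha''},\qquad|\alpha'|=\lfloor|\alpha|/2\rfloor,\quad|\alpha''|=\lceil|\alpha|/2\rceil .
\]
Each factor has norm at most $(2r\|f\|_r)^{1/2}\le4$ on $\Delta(r)$, and its value of $q$ is between $1$ and $\lceil q/2\rceil$. As $d\ge3$ there is an index $l\notin\{i,j\}$, and
\[
e_{ij}(f)=e_{il}(f')\,e_{lj}(f'')\,e_{il}(-f')\,e_{lj}(-f'').
\]
By recursion, $e_{ij}(f)$ is the product of a word in $S$ of length at most $4q^2$. Each prefix of this word equals a product of at most $3\lceil\log_2q\rceil+1$ elementary matrices of norm at most $5$. So the word has height $O(1+\log q)$ on $\Delta(r)$.

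Next let $f=\sum c_\alpha z^\alpha$ have real coefficients and $\|f\|_r\le\frac12$. Put $m=h^3$. Keep the terms with $|\alpha|\le m$, and in each $|c_\alpha|$ keep the binary digits $2^{-b}$ with $1\le b\le2m$. By \eqref{eq:tail} the resulting polynomial $\hat f$ satisfies
\[
\|f-\hat f\|_{r'}\le e^{-h^2/2}(2h)^D+(m+1)^D2^{-m}\le e^{-8h}.
\]
It is a sum of at most $2m(m+1)^D$ monomials of the kind just considered, each with $q\le3m$. All its partial sums are bounded by $(m+1)^D$ on $\Delta(r)$. Since $e_{ij}$ turns sums into products, $e_{ij}(\hat f)$ is the product of a word of length $h^{O(1)}$ and height $O(\log h)$. With Lemma~\ref{lm:gauss}, this gives for each term $F_j$ of the chain a word of length $h^{O(1)}$ and height $O(\log h)$ whose product is $F_jE_j$, where $\dev_{r'}(E_j)\le e^{-7h}$.

Concatenate these words. By Lemma~\ref{lm:perturb} the product is $FE$ with $\dev_{r'}(E)\le2e^{-4h}$. A subword consists of consecutive complete words and at most two incomplete ones, so the height on $\Delta(r')$ is at most $H+\log2+O(\log h)$. Let $s_1\dots s_T$ be the inverse word, which has the same length and height. Then $Fs_1\cdots s_T=FE^{-1}F^{-1}$, and this has $\dev_{r'}\le2e^{-2h}\le e^{-h}$.
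\end{proof}

\section{Controllers}
\label{sec:control}
In this section we fix the bounds $p^\pm_{ij}$ and a tuple $M=(M_1,\dots,M_k)\in\cG^k$. Thus $M(u)\in\cG$ for each word $u$ over $\K$, and each real $z\in\Delta(2)$ gives a tuple $M^z=(M_1(z),\dots,M_k(z))\in G^k$.

\subsection{Controllers of Level $n$}
Put
\[
r_n=1+\frac1n,\qquad H_n=8^n,\qquad L_n=e^{n^3},\qquad\delta_n=e^{-8H_n},\qquad\beta_n=(3/2)^n .
\]
Let $\cP_n$ be the set of products of chains on $\Delta(r_n)$ of length at most $L_n$ and height at most $H_n$. The proof of Proposition~\ref{prop:step} uses finitely many inequalities between these quantities, all true for large $n$. We fix $n_0$, depending only on $d$ and $D$, so that they hold for $n\ge n_0$.

\begin{defn}\label{defn:controller}
A \emph{controller} executes \emph{commands} $s\in S$ one after another. To execute a command it runs a procedure, and then reports an \emph{increment} $Y\in\cG$ and an integer \emph{weight} $w\ge0$. The procedure and the report may depend on all the commands received and symbols drawn so far. The number of symbols drawn in one execution must be bounded by a constant. An execution with $w\ge1$ is a \emph{fault}.

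The controller has \emph{level} $n\ge n_0$ if the following hold for every history and every command $s$.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} If $w=0$, then $Y=sE$ with $\dev_{r_n}(E)\le\delta_n$, and at least $2^{n-n_0}$ symbols were drawn.
\item\label{C2} If $w\ge1$, then $Y$ is a product of $w$ elements of $\cP_n$.
\item\label{C3} Conditionally on the history, $\mE[e^{\beta_nw}\mathbf 1_{\{w\ge1\}}]\le e^{-\beta_n/4}$.
\item\label{C4} If the first $j$ executions have drawn the word $u$ and reported $Y_1,\dots,Y_j$, then $M(u)=Y_1\cdots Y_jZ$, where $\|Z^{\pm1}\|_1\le\prod_{m=n_0}^{n-1}(1+e^{-H_m/2})\le2$.
\end{enumerate}
\end{defn}

Since these conditions hold for every history, the commands may be chosen as functions of the past.

\subsection{Passing to the Next Level}
A controller cannot remove the errors that it makes at the very end of an execution. The new controller will therefore store these errors in its memory, and remove them during the following execution. Only their Taylor tail is passed on to the level above.

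\begin{prop}\label{prop:step}
Let $n\ge n_0$. Given a controller of level $n$, there is a controller of level $n+1$ that draws symbols only by issuing commands to it.
\end{prop}
\begin{proof}
Put $h=H_n^2$, $r'=(1-1/h)r_n$ and $r''=(1-1/h)r'$. As $r_{n+1}/r_n=1-(n+1)^{-2}$, we have
\begin{equation}\label{eq:radii}
r_{n+1}\le\Bigl(1-\frac1{2n^2}\Bigr)r'' .
\end{equation}
The new controller stores an element $J\in\cG$, initially $I$, which between executions satisfies
\begin{equation}\label{eq:carry}
\dev_{r_n}(J)\le e^{-H_n/2}\le\eta .
\end{equation}

\emph{The procedure.} On receiving the command $s$, set $F=s^{-1}J$. A \emph{round} consists of the following. Apply Proposition~\ref{prop:approx} to the current $F$, with the above value of $h$, and append two letters $I$ to the resulting word. Issue its letters as commands to the controller of level $n$, multiplying $F$ on the right by each reported increment. End the round immediately after the first fault, or else at the end of the word.

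Play one round. If it ends with a fault of weight exactly $1$, play a second round. Then stop. Let $W$ be the total weight of the faults that have occurred. Note that $W\le1$ if and only if the last round had no fault. The new controller reports the weight $w'=\lfloor W/2\rfloor$. Its increment $Y'$ and the new stored element $J'$ will be chosen so that
\begin{equation}\label{eq:book}
Y'J'=sF ,
\end{equation}
where $F$ has its final value. Now $sF$ is $J$ times the product of the level $n$ increments of this execution. Hence, after any number of executions, the product of all the level $n$ increments equals the product of all the $Y'$ times the stored element. Together with \eqref{eq:carry} this gives \ref{C4}.

\emph{Lengths and heights.} In the first round we use the chain $s^{-1},J$ on $\Delta(r_n)$, whose height is less than $2$. The word issued has length at most $2h^{C_1}+2$ and height at most $2+C_1\log h$ on $\Delta(r')$. The increments reported before the first fault form a chain $s_1,E_1,\dots,s_t,E_t$ with $\dev_{r_n}(E_j)\le\delta_n$. By Lemma~\ref{lm:perturb} its height exceeds that of the word by at most $3$. Preceded by $s^{-1},J$, it forms a chain $A_1$ on $\Delta(r')$ of length at most $L_n$ and height at most $H_n$.

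If there is a second round, then at its start $F$ is the product of $A_1$ and one element of $\cP_n$. This is a chain on $\Delta(r')$ of length at most $2L_n\le e^h$ and height at most $2H_n\le h$. The word issued has length at most $2L_nh^{C_1}+2$ and height at most $2H_n+C_1\log h$ on $\Delta(r'')$. As before, the increments reported before the first fault of this round form a chain $A_2$ on $\Delta(r'')$ of length at most $5L_nh^{C_1}$ and height at most $3H_n$.

We have $9L_nh^{C_1}\le L_{n+1}$, so at most $L_{n+1}$ commands are issued in all. Both uses of Lemma~\ref{lm:perturb} are justified, because
\begin{equation}\label{eq:small}
L_{n+1}\delta_ne^{6H_n}=L_{n+1}e^{-2H_n}\le\tfrac18e^{-H_n}.
\end{equation}

\emph{The case $w'=0$.} The last round had no fault. By Proposition~\ref{prop:approx}, Lemma~\ref{lm:perturb} and \eqref{eq:small}, the final value of $F$ has $\dev_{r''}(F)\le e^{-H_n}$. On $\Delta(r'')$ the function $X=\log F$ is therefore defined, is traceless, has real coefficients, and satisfies $\|X\|_{r''}\le2e^{-H_n}$. Let $\hat X$ be its Taylor polynomial of degree $h$, and put
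\[
J'=\exp\hat X,\qquad Y'=s\,F\exp(-\hat X).
\]
These belong to $\cG$ and satisfy \eqref{eq:book}. By Cauchy's estimate,
\[
\|\hat X\|_{r_n}\le2e^{-H_n}(h+1)^D(1-1/h)^{-2h}\le32\,(h+1)^De^{-H_n},
\]
so $J'$ satisfies \eqref{eq:carry} on the original polydisc $\Delta(r_n)$. By \eqref{eq:tail} and \eqref{eq:radii},
\[
\|X-\hat X\|_{r_{n+1}}\le(4n^2)^D\exp\bigl(-H_n^2/(4n^2)\bigr)\le\tfrac14\delta_{n+1}.
\]
Hence $\dev_{r_{n+1}}(F\exp(-\hat X))\le\delta_{n+1}$. The last round contained at least two executions of weight zero, so at least $2^{n+1-n_0}$ symbols were drawn. This proves \ref{C1}.

\emph{The case $w'\ge1$.} Put $J'=I$ and $Y'=sF$. Then $Y'$ is the product of a concatenation of the chain $A_1$ without its first term, possibly the chain $A_2$, and $W\le3w'$ chains representing elements of $\cP_n$. Cut it into $w'$ pieces, each containing at most three of these last chains. Each piece is a chain on $\Delta(r_{n+1})$ of length at most $4L_n+5L_nh^{C_1}\le L_{n+1}$ and height at most $7H_n\le H_{n+1}$. This proves \ref{C2}.

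\emph{The probability of a fault.} By \ref{C3} at level $n$ and successive conditioning,
\[
\mE\bigl[e^{\beta_nW}\bigr]\le\bigl(1+e^{-\beta_n/4}\bigr)^{L_{n+1}}\le e .
\]
If $w'\ge1$ then $W\ge2$, and so $\beta_{n+1}w'\le\frac34\beta_nW\le\beta_nW-\frac12\beta_n$. Therefore
\[
\mE\bigl[e^{\beta_{n+1}w'}\mathbf 1_{\{w'\ge1\}}\bigr]\le e^{1-\beta_n/2}\le e^{-3\beta_n/8}=e^{-\beta_{n+1}/4},
\]
which is \ref{C3} at level $n+1$.
\end{proof}

\subsection{The Threshold Theorem}

\begin{thm}\label{thm:threshold}
There are $\delta,\beta>0$, depending only on $d\ge3$ and $D$, with the following property. Suppose that there is an integer $w_0\ge1$, and for each $s\in S$ a procedure, such that from any current symbol the word $u$ drawn by this procedure satisfies:
\begin{enumerate}[label=(\alph*)]
\item\label{it:always} $M(u)$ is always a product of at most $w_0$ elements that are small on $\Delta(2)$;
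\item\label{it:likely} $\dev_2(s^{-1}M(u))\le\delta$ with probability at least $1-e^{-\beta w_0}$.
\end{enumerate}
Then there is an admissible ergodic measure $\nu$ such that $\gamma(M^z,\nu)=0$ for all $z\in[-1,1]^D$.
\end{thm}
\begin{proof}
Take $\delta=\delta_{n_0}$ and $\beta=2\beta_{n_0}$. On the command $s$, run the given procedure and report $Y=M(u)$. Report the weight $0$ if the inequality in \ref{it:likely} holds, and $w_0$ otherwise. This is a controller of level $n_0$, so Proposition~\ref{prop:step} provides controllers of all levels $n\ge n_0$. Let $\mP_n$ be the law of $(\om_t)_{t\ge0}$ when the controller of level $n$ starts from $\om_0=1$ and receives the command $I$ for ever.

Fix $m$ with $n_0\le m\le n$. Under $\mP_n$ the sequence is divided into executions of level $m$, whose lengths have a bound independent of $n$. A window $\om_{t+1}\dots\om_{t+N}$ consists of complete executions and at most two incomplete ones. By \ref{C4},
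\[
\log\|M(\om_{t+1}\dots\om_{t+N})\|_1\le c_m+\sum\log\|Y\|_1 ,
\]
where the sum is over the complete executions and $c_m$ does not depend on $n$, $t$ or $N$. By \ref{C1}, at most $2^{n_0-m}N$ of these have weight zero, and each of them contributes at most $\log4$. By \ref{C2}, one of weight $w\ge1$ contributes at most $wH_m$. Whether an execution starts at a given time is determined by the past. So \ref{C3} bounds the expected total weight of the executions starting in the window by $Ne^{-\beta_m/4}$. Thus
\begin{equation}\label{eq:window}
\mE_n\log\|M(\om_{t+1}\dots\om_{t+N})\|_1\le c_m+N\bigl(2^{n_0-m}\log4+H_me^{-\beta_m/4}\bigr).
\end{equation}

Let $\bar\nu$ be a weak limit point of $\frac1n\sum_{t<n}\sigma^t\mP_n$. It is shift-invariant, and we extend it to $\Omega$. The bound \eqref{eq:window} passes to $\bar\nu$ for all $m$ and $N$. Letting $N\to\infty$ and then $m\to\infty$ gives
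\begin{equation}\label{eq:zero}
\lim_{N\to\infty}\frac1N\int\log\|M(\om_1\dots\om_N)\|_1\,\bar\nu(\diff\om)=0 .
\end{equation}
The cylinder inequalities $p^-_{ij}\,\bar\nu[ui]\le\bar\nu[uij]\le p^+_{ij}\,\bar\nu[ui]$, for words $u$ and symbols $i,j$, pass to the limit in the same way. By martingale convergence $\bar\nu$ is admissible.

Every invariant set agrees, up to a null set, with a set determined by $(\om_t)_{t\le0}$. Hence almost every ergodic component of $\bar\nu$ is admissible. The integrands in \eqref{eq:zero} are non-negative and subadditive, so almost every component also satisfies \eqref{eq:zero}. Any such component will do for $\nu$.
\end{proof}

\section{Perturbations of a Markov Chain}
\label{sec:markov}
Let $Q$ be a $k\times k$ stochastic matrix with positive entries and stationary vector $\pi$. Let $R=(R_1,\dots,R_k)\in K^k$ generate a dense subgroup of $K$, as almost every tuple does. Since $K$ is compact, the semigroup generated by $R$ is also dense. We verify the hypotheses of Theorem~\ref{thm:threshold} for a family of tuples close to $R$.

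\subsection{Twisted Transfer Operators}

\begin{lemma}\label{lm:poisson}
Let $\chi$ be an orthogonal representation of $K$ on a finite-dimensional space $E$. Define $\cL$ on $E^k$ by $(\cL v)_i=\sum_jQ_{ij}\chi(R_j)v_j$. For $f\in E^k$ put $\bar f=\sum_i\pi_i\int_K\chi(g)f_i\diff g$. Then the equations
\[
v_i-(\cL v)_i=f_i-\bar f\qquad(i\in\K)
\]
have a solution. It is unique if $\chi$ has no non-zero invariant vector.
\end{lemma}
\begin{proof}
On the invariant vectors $\cL$ acts as $Q$, and this is the usual Poisson equation. So we may assume that there are no invariant vectors, and must show that $I-\cL$ is injective. Let $v=\cL v$, and let $i$ maximise $|v_i|$. Strict convexity gives $\chi(R_j)v_j=v_i$ for all $j$. Then every index is a maximiser, so the $v_i$ are all equal and are fixed by each $\chi(R_j)$. By density they vanish.
\end{proof}

Give $\fg$ the inner product $\langle X,Y\rangle=\operatorname{tr}(XY^T)$. Write $\fg=\fk\oplus\fp$ for the splitting into antisymmetric and symmetric parts. Under $K$ the space $\fg$ is a sum of pairwise inequivalent, non-trivial, absolutely irreducible representations $\fg_a$. These are $\fp$ and $\fk$, except that $\fk$ splits in two when $d=4$. With $d_a=\dim\fg_a$, Schur orthogonality gives
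\begin{equation}\label{eq:schur}
d_a\int_K\langle\Ad(g)X,A\rangle\,\Ad(g)Y\diff g=\langle X,Y\rangle A\qquad(X,A\in\fg_a,\ Y\in\fg).
\end{equation}

For $\xi\in\fg^k$, Lemma~\ref{lm:poisson} gives unique $b_1,\dots,b_k\in\fg$ with $b_i=\sum_jQ_{ij}(\xi_j+\Ad(R_j)b_j)$. Define
\begin{equation}\label{eq:mu}
\mu_{ij}(\xi)=\xi_j+\Ad(R_j)b_j-b_i,\qquad B(\xi',\xi)=\sum_{i,j}\pi_iQ_{ij}\langle\mu_{ij}(\xi'),\mu_{ij}(\xi)\rangle .
\end{equation}
Then $\mu_{ij}$ is linear, maps $\fg_a^k$ to $\fg_a$, and satisfies $\sum_jQ_{ij}\mu_{ij}=0$. If every $\mu_{ij}(\xi)$ vanishes, then $b_i$ does not depend on $i$. Hence the kernel of the non-negative form $B$ is
\[
\{(b-\Ad(R_j)b)_{j\in\K}:b\in\fg\},
\]
the space of infinitesimal conjugations of $R$. The spaces $\fg_a^k$ are $B$-orthogonal. We may therefore choose a complement $\cN$ of this kernel with a $B$-orthonormal basis $\xi^1,\dots,\xi^D$, where each $\xi^l$ lies in some $\fg_{a(l)}^k$. As $k\ge2$, we can arrange that $\xi^1\in\fp^k$.

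For a small parameter $\rho>0$ we now define $M\in\cG^k$ by
\begin{equation}\label{eq:family}
M_j(z)=\exp\bigl(\rho\,\xi_j(z)\bigr)R_j,\qquad\xi(z)=\sum_{l=1}^Dx_l(z)\,\xi^l,
\end{equation}
where $x_1(z)=(1+z_1/4)^{1/2}$ and $x_l(z)=z_l$ for $l\ge2$. The choice of $x_1$ keeps the family away from the rotations.

\subsection{Steering the Product}
Call an element of $\cG$ \emph{basic} if it is a constant in $K$, or is of the form $\exp(x_lA)$ with $A\in\fg_{a(l)}$. The basic elements do not depend on $\rho$.

\begin{lemma}\label{lm:basic}
Every $s\in S$ is a limit, uniformly on $\Delta(2)$, of products of basic elements.
\end{lemma}
\begin{proof}
These limits form a closed subgroup of $\cG$. By the Trotter and commutator formulas, the functions $X$ such that $\exp(tX)$ lies in this subgroup for all real $t$ form a closed real Lie algebra $\mathfrak l$. It contains $\fk$ and $x_1\fp$. Since $[\fp,\fp]=\fk$, it contains $x_1^2\fk$, and hence $z_1\fk$. Since $[\fk,\fp]=\fp$, it then contains $z_1^mx_1\fp$ for all $m\ge0$. The Taylor series of $1/x_1$ converges uniformly on $\Delta(2)$, so $\mathfrak l$ contains $\fp$, and therefore $\fg$. For each $l$ the set $\{A\in\fg:z_lA\in\mathfrak l\}$ is now a non-zero ideal of the simple algebra $\fg$. Thus $z_l\fg\subset\mathfrak l$, and the lemma follows.
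\end{proof}

\begin{lemma}\label{lm:steer}
For each basic element $P$ there is a constant $C$ with the following property. Let $\theta>0$ be sufficiently small, let $p>0$, and let $\rho$ be sufficiently small in terms of $\theta$ and $p$. Then there is a procedure for the bounds $p^\pm_{ij}=(1\pm C\theta)Q_{ij}$ which, from any current symbol, draws a word $u$ of length at most $2/(\theta\rho)$ such that
\[
\|M(u)-P\|_2\le C\theta\quad\text{with probability at least }1-p .
\]
\end{lemma}
\begin{proof}
Let $\om_0$ be the current symbol, and put $g_t=R_{\om_1}\cdots R_{\om_t}$. Then
\begin{equation}\label{eq:frame}
M(\om_1\dots\om_T)=\Bigl(\prod_{t=0}^{T-1}\exp\bigl(\rho\Ad(g_t)\xi_{\om_{t+1}}(z)\bigr)\Bigr)g_T .
\end{equation}
Suppose first that $P\in K$. Run the chain $Q$ until the first $t\ge1$ with $\|g_t-P\|<\theta$, giving up after $T_0$ steps. By density and compactness, this target can be reached from any point of $K$ by a word of bounded length. As $Q$ is positive, the probability of giving up is less than $p/2$ for some $T_0=T_0(\theta,p)$. The first factor in \eqref{eq:frame} is $I+O(\rho T_0)$, which settles this case.

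Now let $P=\exp(x_lA)$ with $A\in\fg_a$ and $a=a(l)$. When $\om_t=i$, draw $\om_{t+1}=j$ with probability
\[
Q_{ij}\bigl(1+\theta d_a\langle\Ad(g_t)\mu_{ij}(\xi^l),A\rangle\bigr).
\]
These numbers sum to $1$ and lie within the required bounds. In what follows implied constants do not depend on $\theta$ or $\rho$, and $O_2$ denotes a bound in $L^2$.

Fix $\xi\in\cN$ and an interval of $n$ consecutive times $t$. By \eqref{eq:mu},
\[
\Ad(g_t)\xi_{\om_{t+1}}=\Ad(g_t)\mu_{\om_t\om_{t+1}}(\xi)+\Ad(g_t)b_{\om_t}-\Ad(g_{t+1})b_{\om_{t+1}} .
\]
The last two terms telescope. The conditional mean of the first, given $\om_0,\dots,\om_t$, is $\theta\,\Phi(\chi(g_t)f_{\om_t})$, where
\[
\chi=\Ad\otimes\Ad,\qquad f_i=\sum_jQ_{ij}\,\mu_{ij}(\xi^l)\otimes\mu_{ij}(\xi),\qquad\Phi(X\otimes Y)=d_a\langle X,A\rangle Y .
\]
With $v$ given by Lemma~\ref{lm:poisson} for this $\chi$ and $f$, we have
\[
\chi(g_t)f_{\om_t}=\bar f+\chi(g_t)v_{\om_t}-\mE\bigl[\chi(g_{t+1})v_{\om_{t+1}}\bigm|\om_0,\dots,\om_t\bigr]+O(\theta),
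\]
and $\Phi(\bar f)=B(\xi^l,\xi)A$ by \eqref{eq:schur}. A sum of $n$ bounded martingale differences is $O_2(\sqrt n)$. Summing over the interval therefore gives
\begin{equation}\label{eq:drift}
\sum_t\Ad(g_t)\xi_{\om_{t+1}}=\theta n\,B(\xi^l,\xi)A+O(\theta^2n)+O_2(\sqrt n).
\end{equation}
By linearity this holds for $\xi=\xi(z)$ uniformly on $\Delta(2)$, and then $B(\xi^l,\xi)=x_l(z)$.

Use the biased law for $N=\lceil\theta^{-3}\rceil$ consecutive intervals, each of $n=\lfloor1/(\theta\rho N)\rfloor$ steps. The product of the exponentials in \eqref{eq:frame} over one interval is $I$, plus $\rho$ times the sum \eqref{eq:drift}, plus $O(\rho^2n^2)$. Here $\rho^2n^2\le\theta/N$. As $\rho\to0$ with $\theta$ fixed, we have $\rho\theta n\to1/N$ and $\rho\sqrt n\to0$. So with probability tending to $1$, each of the $N$ products equals
\[
I+\frac{x_lA+O(\theta)}N ,
\]
and their product is then $\exp(x_lA)+O(\theta)$. Finish by running $Q$, as in the first paragraph, until $\|g_t-I\|<\theta$. The total number of symbols is at most $1/(\theta\rho)+T_0\le2/(\theta\rho)$.
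\end{proof}

\begin{thm}\label{thm:markov}
Let $d\ge3$ and $k\ge2$, let $Q$ be a $k\times k$ stochastic matrix with positive entries, and let $0<\epsilon<1$. Let $R\in SO(d)^k$ generate a dense subgroup of $SO(d)$. Then every neighbourhood of $R$ in $SL(d,\R)^k$ contains a non-empty open set $U$ for which there is an ergodic shift-invariant probability measure $\nu$ satisfying \eqref{eq:near} for all $j$, with
\[
\gamma(M,\nu)=0\qquad\text{for every }M\in U .
\]
\end{thm}
\begin{proof}
We apply Theorem~\ref{thm:threshold} to the family \eqref{eq:family}, with $p^\pm_{ij}=(1\pm\epsilon)Q_{ij}$. By Lemma~\ref{lm:basic} choose, for each $s\in S$, basic elements $P_1,\dots,P_m$ with $m\ge1$ and $\dev_2(s^{-1}P_1\cdots P_m)\le\delta/2$. The procedure for $s$ runs the procedures of Lemma~\ref{lm:steer} for $P_1,\dots,P_m$ in succession. Fix $\theta$ so small that they are all admissible, and that $\dev_2(s^{-1}M(u))\le\delta$ whenever they all succeed.

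Whatever the outcome, $M(u)$ has the form \eqref{eq:frame} with $O(1/(\theta\rho))$ exponents, each of norm $O(\rho)$ on $\Delta(2)$. Grouping consecutive exponentials gives $O(1/\theta)$ small elements. The last factor lies in the compact connected group $K$, so it is a product of a bounded number of small constants. Thus hypothesis \ref{it:always} holds, for all small $\rho$, with an integer $w_0$ that depends on neither $p$ nor $\rho$. Now choose $p$ so that $mp\le e^{-\beta w_0}$ for every $s$. Then \ref{it:likely} holds for all sufficiently small $\rho$.

By the choice of $\cN$, the map
\begin{equation}\label{eq:slice}
G\times\cN\to G^k,\qquad(g,\xi)\mapsto\bigl(g\exp(\xi_j)R_j\,g^{-1}\bigr)_{j\in\K}
\end{equation}
is a submersion near $(I,0)$. The set $\{\rho\xi(z):z\in(-1,1)^D\}$ is open in $\cN$, and is close to $0$ when $\rho$ is small. Hence the conjugates of the tuples $M^z$, $z\in(-1,1)^D$, by elements $g$ near $I$ form an open set $U$ inside the given neighbourhood. Theorem~\ref{thm:threshold} provides $\nu$.
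\end{proof}

\begin{rmk}
Almost every tuple in $U$ generates a Zariski-dense semigroup, and so is strongly irreducible and contracting \cite{GM}. For the chain $Q$ it then has a positive exponent, and contracts projective distances exponentially on average. This contraction is what drives the Lasota--Yorke inequality in \cite{WS}. Under $\nu$ it fails, by Jensen's inequality, because a matrix $g$ shrinks projective distances by a factor of at most $(\|g\|\,\|g^{-1}\|)^2$. Multiplying the matrices by scalars gives an open subset of $GL(d,\R)^k$ on which all $d$ exponents of $\nu$ coincide.
\end{rmk}

\begin{rmk}
The set $U$ has to depend on $\epsilon$. For a fixed strongly irreducible and contracting tuple, the chain $Q$ gives exponentially small probability to products that grow at less than half the typical rate \cite{Bougerol}. Under \eqref{eq:near} the probability of a word of length $n$ is larger by a factor $O((1+\epsilon)^n)$ at most. So the exponent of this tuple stays positive once $\epsilon$ is small enough.
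\end{rmk}

\section{Dense Semigroups}
\label{sec:dense}
In this section $R\in G^k$ is any tuple that generates a dense subsemigroup of $G$. Let $\cN$ be a complement of $\{(b-\Ad(R_j)b)_j:b\in\fg\}$ in $\fg^k$, and let $V$ be the space of linear maps $\cN\to\fg$, on which $G$ acts through $\Ad$. For a word $u=j_1\dots j_n$ define $\partial_u\in V$ by
\[
\exp(\xi_{j_1})R_{j_1}\cdots\exp(\xi_{j_n})R_{j_n}=\bigl(I+\partial_u(\xi)+O(|\xi|^2)\bigr)R(u).
\]
Then $\partial_{uv}=\partial_u+\Ad(R(u))\partial_v$. So the \emph{jets} $(\partial_u,R(u))$ of non-empty words form a subsemigroup of $V\rtimes G$. Let $\Sigma$ be its closure.

\begin{lemma}\label{lm:group}
The semigroup $\Sigma$ is a group.
\end{lemma}
\begin{proof}
We approximate inverses by averaging errors over a finite group, as in the inverse-free Solovay--Kitaev algorithms of \cite{SCHL,BG}. Let $t_0=I,t_1,\dots,t_q$ be the signed permutation matrices of determinant $1$. As $d\ge3$, only scalars commute with all of them. Hence $\sum_{a=0}^q\Ad(t_a)X=0$ for every traceless complex matrix $X$.

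Fix a symbol $i$ and a small $\tau>0$. By density there are words $u_a,v_a$ for $1\le a\le q$, with $u_1$ beginning with $i$, such that
\[
\|M(u_a)-t_a\|\le\tau,\qquad M(u_av_a)=\exp X_a,\qquad\|X_a\|\le\kappa:=\tau
\]
for all $M$ in a neighbourhood of $R$ in $SL(d,\mC)^k$. Put $X=\sum_aX_a$, which is traceless, and consider the words $y_a=u_a\,(u_1v_1\dots u_qv_q)\,v_a$. With constants depending only on $d$,
\[
M(y_a)=M(u_a)\,e^{X_1}\cdots e^{X_q}\,M(u_a)^{-1}e^{X_a}=I+\Ad(t_a)X+X_a+O(\tau\kappa).
\]
The linear terms add up to $\sum_{a=0}^q\Ad(t_a)X=0$. So the product of all the $M(y_a)$, in any order, is $I+O(\tau\kappa)$. Define $v_a'$ by $u_av_a'=y_a\dots y_qy_1\dots y_{a-1}$. If $\tau$ is small, the words $u_a,v_a'$ satisfy the same conditions on the same neighbourhood, with $\kappa$ halved.

Iterating, we obtain words that begin with $i$ and whose products tend to $I$ uniformly on this neighbourhood. By Cauchy's estimate their jets tend to the identity. Deleting the first symbol shows that the inverse of the jet of $i$ belongs to $\Sigma$.
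\end{proof}

\begin{lemma}\label{lm:jets}
We have $\Sigma=V\rtimes G$.
\end{lemma}
\begin{proof}
We use Auslander's theorem \cite[Theorem 8.24]{Raghunathan}: if a closed subgroup of a Lie group has solvable identity component, then so does the closure of its image in the quotient by a closed connected solvable normal subgroup.

The projection of the Lie algebra of $\Sigma$ to $\fg$ is invariant under a dense subgroup of $G$, so it is $0$ or $\fg$. In the first case the identity component of $\Sigma$ would lie in $V$, and Auslander's theorem would make $G$ solvable. So the projection is $\fg$. By the Levi--Malcev theorem there is $v\in V$ such that $(v-\Ad(g)v,g)\in\Sigma$ for all $g\in G$.

The closed subgroup $V'=\Sigma\cap V$ is $G$-invariant. It is a linear subspace, because the connected group $G$ acts trivially on its group of components, while no quotient of $V$ has a non-zero invariant vector. Since $\fg$ is absolutely irreducible, $V'$ consists of the maps that vanish on some subspace $\cN_0\subset\cN$. For each symbol $j$ we have $\partial_j-v+\Ad(R_j)v\in V'$. So for $\xi\in\cN_0$,
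\[
\xi_j=v(\xi)-\Ad(R_j)v(\xi)\qquad(j\in\K),
\]
and $\xi=0$ by the choice of $\cN$. Hence $V'=V$.
\end{proof}

\begin{thm}\label{thm:dense}
Let $d\ge3$, and let $R\in SL(d,\R)^k$ generate a dense subsemigroup of $SL(d,\R)$. Then there are a neighbourhood $U$ of $R$, a constant $c>0$, and an ergodic shift-invariant probability measure $\nu$ such that
\[
\nu(\om_1=j\mid\om_0,\om_{-1},\dots)\ge c\quad\nu\text{-a.s. for all }j,\qquad\text{and}\qquad\gamma(M,\nu)=0\quad\text{for every }M\in U .
\]
\end{thm}
\begin{proof}
Let $z\mapsto\xi(z)$ be a linear isomorphism $\R^D\to\cN$, extended to complex $z$. Put $M_j(z)=\exp(\rho\xi_j(z))R_j$. We claim that for each $s\in S$ and all small $\rho$ there is a non-empty word $u_s$ with $\dev_2(s^{-1}M(u_s))\le\delta$. For constant $s$ this follows from density.

Any other $s\in S$ has the form $\exp(\Lambda(\xi(z)))$ with $\Lambda\in V$. Let $\tau>0$ be small. By Lemma~\ref{lm:jets}, for each $g\in G$ with $\|g-I\|\le\tau$ there is a word $u$ with
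\[
\|\partial_u-\Lambda\|<\tau,\qquad\|gR(u)-I\|<\tau .
\]
By compactness finitely many words suffice for all such $g$. We can therefore concatenate $N=\lfloor1/\rho\rfloor$ of them, say $u_1,\dots,u_N$, so that $g_t=R(u_1\dots u_t)$ stays within $\tau$ of $I$. Then, uniformly on $\Delta(2)$,
\[
M(u_1\dots u_N)=\prod_{t=1}^N\Bigl(I+\rho\Ad(g_{t-1})\partial_{u_t}(\xi(z))+O_\tau(\rho^2)\Bigr)\,g_N=s+O(\tau)+O_\tau(\rho).
\]
This proves the claim.

Fix such a $\rho$, and take the bounds $p^-_{ij}=c$ and $p^+_{ij}=1$, where $c\le1/k$. The procedure for $s$ tries to write $u_s$, drawing at each step each of the $k-1$ wrong symbols with probability $c$. The words that it can produce form a finite set that does not depend on $c$. The group $\cG$ is path-connected in the uniform topology, because $F(tz)$ joins $F$ to the constant $F(0)\in G$. Thus the product along each of these words is a finite product of small elements, and hypothesis \ref{it:always} of Theorem~\ref{thm:threshold} holds with $w_0$ independent of $c$. Hypothesis \ref{it:likely} holds when $c$ is small. Finally, the map \eqref{eq:slice} is again a submersion at $(I,0)$, so the conjugates of the tuples $M^z$, $z\in(-1,1)^D$, contain a neighbourhood of $R$.
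\end{proof}

\begin{rmk}
The matrices in Theorem~\ref{thm:dense} may have arbitrarily large norm. For example, let $R_1,R_2$ generate a dense subgroup of $SO(d)$, and let $R_3\in G\setminus SO(d)$ be arbitrary. The closed semigroup that they generate contains the diagonal matrix of singular values of $R_3$ and all its permutations, whose product is $I$. It is therefore a group, and it equals $G$ because $SO(d)$ is a maximal subgroup.
\end{rmk}

\end{document}
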